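\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Be}{B_{\mathrm{each}}}
\newcommand{\Bm}{B_{\mathrm{mean}}}

\title{The Communication Cost of Decentralized Hypergradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To give each of $n$ heterogeneous agents its own hypergradient, the decentralized bilevel method of Chen, Huang and Ma exchanges $q\times p$ matrices, where $p$ and $q$ are the upper and lower level dimensions. We prove that communication of nearly this size is unavoidable when $n\ge p$, for arbitrary randomized protocols with unlimited rounds and local computation. For $q\gg p$, a fixed small relative accuracy $\delta$ and condition number $\kappa$, the busiest link of a ring carries $\min\{n,p\}\,p^{\theta}q^{1-\theta}$ bits with $\theta=\Theta(1/(\sqrt\kappa\log(1/\delta)))$, up to a factor $\log n$. The main step is a direct sum theorem for linear systems that share one matrix. If only the average hypergradient is wanted, the factor $\min\{n,p\}$ disappears and we find the sharp law $p^{1/k}q^{1-1/k}$, where the integer $k$ is set by the accuracy.
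\end{abstract}

\section{Introduction}

In decentralized bilevel optimization, $n$ agents on a graph solve
\[
\min_{x\in\R^p}\ \Phi(x)=\frac1n\sum_{i=1}^n\Phi_i(x),\qquad \Phi_i(x)=f_i(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\R^q}\frac1n\sum_{i=1}^ng_i(x,y),
\]
where $f_i$ and $g_i$ are private to agent $i$. At $(x,y^*(x))$ put $H_i=\nabla^2_yg_i$, $J_i=\nabla_{xy}g_i$ and $b_i=\nabla_yf_i$, and let $H,J,b$ be their averages. The hypergradient of agent $i$ is
\begin{equation}\label{eq:hyper}
\nabla\Phi_i(x)=\nabla_xf_i-v_i,\qquad v_i=JH^{-1}b_i .
\end{equation}
If all $g_i$ are equal, agent $i$ can compute $v_i$ alone. For heterogeneous $g_i$, Chen, Huang and Ma \cite{CHM} introduced the Jacobian-Hessian-Inverse Product (JHIP) oracle, which delivers $JH^{-1}$ to every agent through messages with $pq$ entries. They asked whether one can do without both homogeneity and Jacobian matrices.

Later work \cite{CHMB} did so by changing the output. It estimates only the average $v=JH^{-1}b$, which takes one linear system and messages with $O(p+q)$ entries. This suffices to minimize $\Phi$. It does not tell an agent how the hyperparameters, or the weights on other agents' data, affect its own loss. The vectors $v_i$ do, and they have only $np$ entries in total, however large the model is. This leaves the following question.
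\begin{center}
\textit{Do the agents' own hypergradients really cost a Jacobian's worth of communication?}
\end{center}
Up to a small power of $q/p$, they do. We prove the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Individual hypergradients.} Every protocol on a ring needs $\min\{n,p\}\,q\,(p/q)^{O(1/k)}$ bits on some link, where $k\asymp\sqrt\kappa\log(1/\delta)$ (Theorem \ref{thm:each}). Thus little can be gained over solving one linear system per agent, or one per hyperparameter as JHIP does. Counting output bits gives only $\min\{n,p\}\,p$.
\item \textbf{A sketched JHIP oracle.} A factor $(q/p)^{1/k}$ can in fact be saved (Theorem \ref{thm:upper}), so the form of the lower bound is correct.
\item \textbf{The average hypergradient.} Its cost is $p^{1/k}q^{1-1/k}$, with upper and lower bounds that match up to a factor $8$ in the accuracy. For a natural two-agent problem we locate exactly the accuracies at which the exponent jumps (Theorem \ref{thm:mean}).
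\end{itemize}

\subsection{Related work}

\textbf{Decentralized bilevel optimization.} Work after \cite{CHM} reduced the cost per iteration, removed inner loops and improved the dependence on the network \cite{CHMB,Dong,Zhang,Sparkle}. Compression is studied in \cite{He}, and influence estimation in \cite{TH}. The lower bounds in \cite{CJZ} count oracle calls. Bit lower bounds for distributed minimization, such as \cite{AK}, concern a minimizer in the full dimension. Our outputs have dimension $p\ll q$.

\textbf{Communication complexity.} We reduce from estimating $U^*O_1\cdots O_{k-1}W$, where two players hold the factors alternately. When $U$ and $W$ are vectors, $k=1$ is the Gap-Hamming problem \cite{CR}, and $k=2$ is a gap version of Vector-in-Subspace \cite{Raz}. For the latter, Klartag and Regev \cite{KR} proved a cube-root lower bound, and the tight bound is due to Wang \cite{Wang}. We claim no novelty for these two cases. Products of group elements held by two players are studied in \cite{GV,AGL}. The exponent $1-1/k$ is known in query complexity from $k$-fold Forrelation \cite{AA,BS,SSW,BGGS}. Lifting those bounds to communication enlarges the dimension polynomially, which loses the exponent in $q$.

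\textbf{Borrowed ideas.} Bounding rectangles by hypercontractivity follows \cite{KR,AGL}, and coupling Haar matrices with Gaussian ones follows \cite{EKLM}. Girish, Sinha, Tal and Wu \cite{GSTW} derived the Gap-Hamming bound from a first-order correlation, and used martingales to save one factor of the communication in its second moment. Lemma \ref{lem:wick} obtains such a saving for tensors of every order by a different argument. Tridiagonal matrices whose inverse has an extremal corner entry are used for query lower bounds in \cite{MS}. The splitting into two reflections is the CMV factorization \cite{CMV}.

\section{Preliminaries}

\begin{assumption}\label{as:data}
Agent $i$ holds a symmetric $H_i\in\R^{q\times q}$, $J_i\in\R^{p\times q}$ and $b_i\in\R^q$, with $\mu I\preceq H_i\preceq LI$, $\|J_i\|\le1$ and $\|b_i\|\le1$. Here $\kappa=L/\mu>1$ and $n\ge2$.
\end{assumption}

\begin{assumption}\label{as:model}
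Agents exchange bits along the links of a known connected graph. They have shared randomness, unlimited rounds, and arbitrary measurable local computation. Silence and timing carry no information.
\end{assumption}

The \emph{load} of a protocol is the largest number of bits sent over one link, in the worst case. We study two quantities.
\begin{itemize}[leftmargin=*]
\item $\Be(\epsilon)$ is the least load with which every agent $i$ outputs $\hat v_i$ satisfying $\E\|\hat v_i-v_i\|^2\le\epsilon^2$.
\item $\Bm(\epsilon)$ is the least load with which agent $1$ outputs $\hat v$ satisfying $\E\|\hat v-v\|^2\le\epsilon^2$.
\end{itemize}
Since $\|v_i\|\le1/\mu$, the relative accuracy is $\delta=\mu\epsilon$.

All data in Assumption \ref{as:data} come from a bilevel problem that satisfies the smoothness and strong convexity assumptions of \cite{CHM}, namely
\[
g_i(x,y)=\tfrac12y^\T H_iy+x^\T J_iy,\qquad f_i(x,y)=\varphi(x)+b_i^\T y .
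\]
Here $\varphi$ is the Huber function whose gradient is the projection onto the ball of radius $2/\mu$. As $\nabla\Phi=\nabla\varphi-v$, the quantity $\Bm(\epsilon)$ is also the cost of finding $x$ with $\E\|\nabla\Phi(x)\|^2\le\epsilon^2$ in this class.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable. Throughout,
\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \epsilon_k=\frac{\rho^k}{\mu(1+\rho^2)} .
\]
The condition on $H_i$ says exactly that
\begin{equation}\label{eq:sigma}
H_i=\frac{\mu}{(1-\rho)^2}\big((1+\rho^2)I-2\rho\Sigma_i\big)
\end{equation}
for a symmetric $\Sigma_i$ with $\|\Sigma_i\|\le1$. Let $\Sigma$ be the average of the $\Sigma_i$.

\section{Our Algorithm and Lower Bounds}

\subsection{Sketched Jacobian-Hessian-Inverse Product oracle}

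Algorithm \ref{alg} estimates the products $u_t=M_t\cdots M_1$. Its estimates are far from $u_t$ in norm, but accurate in any $p$ fixed directions.

\begin{algorithm}[h]
\caption{Sketched products}\label{alg}
\KwIn{Sketch size $s$; $M_1\in\R^{q\times1}$ and $M_2,\dots,M_k\in\R^{q\times q}$. Each $M_t$ is the average, over a known set $I_t$ of agents, of local matrices $M_{t,i}$ of norm at most $1$.}
Set $\hat u_0=1$ and $R_t=(1+3q/s)^{t/2}$\;
\For{$t=1,\dots,k$}{
Draw a shared standard Gaussian matrix $\Xi_t\in\R^{s\times q}$\;
Each $i\in I_t$ rounds the entries of $\Xi_tM_{t,i}\hat u_{t-1}/R_{t-1}$ to adjacent integers, independently and without bias, obtaining $z_i$\;
Add the $z_i$ along a spanning tree and broadcast their sum $z$\;
Every agent sets $\hat u_t=R_{t-1}\Xi_t^\T z/(s|I_t|)$\;
}
\end{algorithm}

We replace $H^{-1}$ by a polynomial of degree $k-1$ in $\Sigma$ and take $M_2=\dots=M_k=\Sigma$. In \emph{reverse mode}, $M_1$ is $b$ or one of the $b_i$, and $J$ is applied at the end. In \emph{forward mode}, $M_1$ runs over the $p$ columns of $J^\T$, and each agent applies its own $b_i$ at the end. Forward mode is a sketched form of the JHIP oracle.

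\begin{theorem}\label{thm:upper}
Let $k\ge1$ and $\epsilon>2\epsilon_k$. There is $C=C(\kappa,\mu\epsilon,k)$ such that, on every connected graph and for $q\ge Cp$,
\[
\Bm(\epsilon)\le C\log n\cdot p^{1/k}q^{1-1/k},\qquad
\Be(\epsilon)\le C\log n\cdot\min\{n,p\}\,p^{1/k}q^{1-1/k}.
\]
\end{theorem}

\subsection{Individual hypergradients}

We state the lower bounds for a ring with $n$ even, the topology used in the experiments of \cite{CHM}. For $n=2$ this is a single link. On a general graph, the same bounds apply to the total traffic across any fixed balanced cut.

\begin{theorem}\label{thm:each}
There are absolute constants $c_0,C_0>0$ with the following property. If $k\ge2$, $p\ge2$, $q\ge C_0kp$ and $\epsilon\le c_0\epsilon_{k-1}$, then on the ring
\[
\Be(\epsilon)\ge\frac{c_0}{k}\,\min\{n,p\}\;p^{\frac2{k+1}}q^{1-\frac2{k+1}} .
\]
\end{theorem}

Suppose that $\kappa\ge2$ and that $\mu\epsilon$ is below a small absolute constant. Then the best $k$ in Theorem \ref{thm:upper} and the best $k$ in Theorem \ref{thm:each} are both $\Theta(\sqrt\kappa\log(1/\mu\epsilon))$. This gives the law in the abstract.

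We may also take $k=\lceil\log_2q\rceil$. If $\kappa\ge\log_2^2q$, then $\rho^{k-1}$ is bounded below by a constant. So for $n\ge p$ and $q\ge C_0kp$, \emph{constant} relative accuracy already costs $\Omega(pq/\log q)$ bits.

The usual direct sum arguments do not apply here, because all the linear systems share the matrix $H$. A protocol can superpose many right-hand sides and solve the superposition very precisely. We show that this only reveals low-rank information. More exactly, we view the behavior of a cheap protocol as a function of the matrix of answers. Its localized Fourier transform is then exponentially small at every frequency with many large singular values. An accurate protocol needs those frequencies.

\subsection{The average hypergradient}

\begin{theorem}\label{thm:mean}
Fix $\kappa$, $\mu\epsilon$ and $k$, and let $q/p$ be sufficiently large. The implied constants below depend only on these three parameters.
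\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $k\ge2$ and $\epsilon<\epsilon_{k-1}/4$, then $\Bm(\epsilon)=\Omega(p^{1/k}q^{1-1/k})$ on the ring.
\item Let $n=2$, and restrict to instances with $J_2=0$ and $b_1=0$. If $k\ge3$ is odd and $\epsilon_{k+1}/4<\epsilon<\epsilon_{k-1}/4$, then $\Bm(\epsilon)=\Theta(p^{1/k}q^{1-1/k})$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:upper} and part (a), the exponent $1-1/k$ is attainable above accuracy $2\epsilon_k$ and unattainable below $\epsilon_k/4$. In part (b), the hyperparameters enter the training loss of one agent, and the other agent holds the validation data. For every $\kappa>1$, the cost passes through $p^{1/3}q^{2/3}$, $p^{1/5}q^{4/5},\dots$ at explicit accuracies.

\section{Conclusion}

Under heterogeneity, the agents' own hypergradients cost almost $\min\{n,p\}$ model-sized vectors of communication, while their average costs almost one. The matrix messages of the JHIP oracle are therefore close to necessary for the output it was built to provide.

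For $\Be$, the exponents $1/k$ and $2/(k+1)$ differ by a factor below $2$, and we have not closed this gap. For nonquadratic problems, our upper bounds cover the evaluation of \eqref{eq:hyper} at a given point, and not the computation of $y^*(x)$. The sublinear savings require $q/p$ to be exponentially large in $k$, so their main role is to show that the lower bounds have the right form.

\appendix
\section{Appendix}

We use four standard facts. In the first two, $\ell\ge2$.
\begin{itemize}[leftmargin=2.6em]
\item[(F1)] A Hilbert space valued polynomial $P$ of degree $D$ in Gaussian variables satisfies $\|P\|_\ell\le\ell^{D/2}\|P\|_2$ (hypercontractivity, see \cite{Jan}).
\item[(F2)] A $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\E f\|_\ell\le2\sqrt\ell\,\Lambda$ (Maurey--Pisier).
\item[(F3)] If $G$ is an $m\times r$ standard complex Gaussian matrix with $r\le m$, then $\det(G^*G)$ is a product of independent Gamma variables $\zeta_a$ of shapes $a=m-r+1,\dots,m$. The digamma function is at least $\ln x-1/x$. Hence $\E\ln\zeta_a\ge\ln a-1$, and $\E\zeta_a^{-t}\le(15/a)^t$ for $0\le t\le a/2$.
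\item[(F4)] Once its randomness is fixed, a two-party protocol with $c$ bits partitions the inputs into at most $2^c$ rectangles, one for each transcript.
\end{itemize}

\subsection{Proof of the upper bounds}

\begin{lemma}\label{lem:sketch}
In Algorithm \ref{alg}, $\E\hat u_t=u_t$ and $\operatorname{Cov}(\hat u_t)\preceq(R_t^2/q)I$.
\end{lemma}
\begin{proof}
Given the past, $\hat u_t$ is an average of $s$ independent copies of $g(\langle g,a\rangle+R_{t-1}\eta)$. Here $a=M_t\hat u_{t-1}$, the vector $g$ is standard Gaussian, and the rounding error $\eta$ has mean $0$ and variance at most $1/4$ given $g$. So the conditional mean is $a$, and the conditional covariance is at most $(2\|a\|^2+R_{t-1}^2/4)I/s$. By induction, $\E\|\hat u_t\|^2\le R_t^2$ and
\[
\operatorname{Cov}(\hat u_t)\preceq\frac3s\sum_{j=0}^{t-1}R_j^2\,I=\frac{R_t^2-1}{q}\,I.\qedhere
\]
\end{proof}

Take $s=\lceil\Lambda p^{1/k}q^{1-1/k}\rceil$ with $\Lambda$ a large constant, and let $q/p$ be large enough that $s\le q$. Then
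\begin{equation}\label{eq:var}
pR_t^2/q\le(4/\Lambda)^k\qquad(t\le k).
\end{equation}
The expected sum of the absolute values of all integers produced in one step is at most $ns$. We replace a partial sum by zero if its $\ell_1$ norm exceeds $\Lambda ns$. In one run this happens with probability at most $k/\Lambda$, and each message now takes $O(s\log(\Lambda n))$ bits. In forward mode we apply this rule to the $p$ runs jointly, with threshold $\Lambda nsp$. Outputs are projected onto the ball of radius $1/\mu$, so truncation adds $O(k/(\Lambda\mu^2))$ to the mean squared error.

For $0<r<1$ and $j\ge1$ we have the identity
\begin{equation}\label{eq:blaschke}
\frac1{1-rz}=\sum_{i=0}^{j-2}(rz)^i+\frac{(rz)^{j-1}}{1-r^2}+\frac{r^j}{1-r^2}\,z^{j-1}\frac{z-r}{1-rz}.
\end{equation}
Its last term has modulus at most $r^j/(1-r^2)$ for $|z|\le1$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
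For $z=e^{i\phi}$ we have $2\operatorname{Re}(1-\rho z)^{-1}-1=(1-\rho^2)/(1+\rho^2-2\rho\cos\phi)$. By \eqref{eq:sigma} and \eqref{eq:blaschke}, there is a polynomial $P(\sigma)=\sum_{t=1}^ka_t\sigma^{t-1}$ with
\[
\|H^{-1}-P(\Sigma)\|\le\frac{2\rho^k}{\mu(1+\rho)^2}\le2\epsilon_k<\epsilon .
\]

In reverse mode all agents know $\hat u=\sum_ta_t\hat u_t$. Since $\|J\|_F^2\le p$, Lemma \ref{lem:sketch} and \eqref{eq:var} show that $J\hat u$ approaches $JP(\Sigma)M_1$ in mean square as $\Lambda$ grows, uniformly in the dimensions. Likewise $\E\|J_i\hat u\|^2=O(\mu^{-2})$. The agents round $J_i\hat u$ without bias to a grid of width $1/(\Lambda\mu\sqrt p)$, and add the results along the tree with truncation as above. This takes $O(p\log n)$ bits per link. One run estimates $v$, and $n$ runs estimate all $v_i$.

In forward mode, run $j$ estimates $\Sigma^{t-1}J^\T e_j$. Its inner product with $b_i$ has variance at most $R_t^2/q$. Summing over the $p$ runs gives the bound \eqref{eq:var} again. We use the cheaper mode and a large enough $\Lambda$.
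\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:mean}(b)]
Let $\gamma=\sqrt{\mu L}$ and $K_i=(\gamma I-H_i)(\gamma I+H_i)^{-1}$, so that $\|K_i\|\le\rho$. Expanding $(\gamma I+H_2)(I-K_2K_1)(\gamma I+H_1)=4\gamma H$ gives the Peaceman--Rachford factorization
\[
H^{-1}=\gamma^{-1}(I+K_1)(I-K_2K_1)^{-1}(I+K_2).
\]
Write $k=2j-1$, and apply \eqref{eq:blaschke} with $r=\rho^2$ to the contraction $K_2K_1/\rho^2$. By von Neumann's inequality, dropping the last term changes $H^{-1}$ by at most
\[
\frac{(1+\rho)^2\rho^{2j}}{\gamma(1-\rho^4)}=\epsilon_{k+1}.
\]
Hence $v=\frac14J_1H^{-1}b_2$ changes by at most $\epsilon_{k+1}/4<\epsilon$. Run Algorithm \ref{alg} with $M_1=(I+K_2)b_2/2$, followed by $K_1,K_2,\dots,K_1,K_2$. This takes $k$ steps and supplies all remaining terms. Agent $1$ applies $J_1(I+K_1)$, and \eqref{eq:var} finishes the proof.
\end{proof}

\subsection{Reduction from matrix chains}

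A real or complex \emph{$k$-chain} in dimension $m$ consists of an $m\times p$ isometry $U$, orthogonal or unitary matrices $O_1,\dots,O_{k-1}$, and an $m\times N$ isometry $W$. Its \emph{value} is the $p\times N$ matrix
\[
S=U^*O_1\cdots O_{k-1}W .
\]
Number these $k+1$ objects from $0$ to $k$. Alice holds the even ones and Bob holds the odd ones. In a \emph{Haar chain} they are independent and uniformly distributed.

\begin{lemma}\label{lem:sym}
At no cost in communication or worst-case error, we may assume that the law of a protocol's output depends only on $S$.
\end{lemma}
\begin{proof}
Using shared Haar matrices $Q_1,\dots,Q_k$, replace the input by $Q_1U$, $Q_tO_tQ_{t+1}^*$ and $Q_kW$. This action preserves $S$. Every orbit contains a chain with all $O_t=I$. For such a chain, $S$ determines the Gram matrix of $(U,W)$, and therefore the orbit.
\end{proof}

\begin{lemma}\label{lem:embed}
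Let $k\ge2$. From their parts of a real $k$-chain, Alice and Bob can form $km\times km$ symmetric matrices $H_A$ and $H_B$ with spectra in $[\mu,L]$, such that block $(1,k)$ of $\big(\frac{H_A+H_B}2\big)^{-1}$ equals $\epsilon_{k-1}O_1\cdots O_{k-1}$.
\end{lemma}
\begin{proof}
The holder of $O_t$ places the reflection
\[
\begin{pmatrix}\alpha_tI&\beta_tO_t\\ \beta_tO_t^\T&-\alpha_tI\end{pmatrix},\qquad\beta_t=\sqrt{1-\alpha_t^2},
\]
on blocks $t$ and $t+1$. Each player places $I$ on any block that he or she has not covered. This defines reflections $\Sigma_A,\Sigma_B$, and then $H_A,H_B$ by \eqref{eq:sigma}. With $D=\operatorname{diag}(I,O_1,O_1O_2,\dots)$, their average is $\mu(1-\rho)^{-2}D^\T(A\otimes I)D$, where $A$ is tridiagonal with off-diagonal entries $-\rho\beta_t$. It remains to show that
\[
(A^{-1})_{1k}=\frac{\rho^{k-1}}{(1+\rho^2)(1-\rho)^2}.
\]

For $k=2$, take $\alpha_1=0$. Then $A$ has eigenvalues $(1-\rho)^2$ and $1+\rho^2$, and $(A^{-1})_{12}=\rho/\det A$ is as claimed.

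For $k\ge3$, take $\alpha_1=\rho^2$, $\alpha_{k-1}=-\rho^2$, and $\alpha_t=0$ otherwise. Put $a=(1+\rho^2)(1-\rho)$. The first and last diagonal entries of $A$ equal $a$. The others equal $1+\rho^2$, with $\rho^3$ added once at position $2$ and once at position $k-1$. Gaussian elimination gives the pivots
\[
a,\ \underbrace{1,\dots,1}_{k-3},\ 1+\rho^3,\ \frac{a(1-\rho^2)}{1+\rho^3}.
\]
So $\det A=a^2(1-\rho^2)$, and $(A^{-1})_{1k}=\rho^{k-1}(1-\rho^4)/\det A$ is as claimed.
\end{proof}

Cut the ring into two arcs of $n/2$ agents, simulated by Alice and Bob. A protocol of load $B$ sends at most $2B$ bits between them. Give Alice's agents $H_i=H_A$ and $J_i=(U^\T,0,\dots,0)$. Give Bob's agents $H_i=H_B$ and $J_i=0$. Unused coordinates are filled with $\mu I$ in $H_i$ and with zeros elsewhere. If an agent on the side that holds $W$ has $We_j$ as the $k$th block of $b_i$, and zeros elsewhere, then
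\begin{equation}\label{eq:red}
v_i=\tfrac12\epsilon_{k-1}Se_j .
\end{equation}

\subsection{Proof of the lower bound for individual hypergradients}

\begin{theorem}[Direct sum]\label{thm:direct}
There are absolute constants $\tau_0,d_0>0$ with the following property. Let $k\ge2$ and $d=m/p\ge d_0$. Suppose that on every complex $k$-chain in dimension $m+2p$ with $N=p$, a $c$-bit protocol lets one player output $\hat S$ with $\E\|\hat S-S\|_F^2\le\tau_0^2p$. Then
\[
c\ge\tfrac1{60}\,p^2d^{\,1-\frac2{k+1}} .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:each} from Theorem \ref{thm:direct}]
Put $p'=\lfloor p/2\rfloor$ and $m=\lfloor q/(2k)\rfloor-2p'\ge q/(4k)$. Identify $\C$ with $\R^2$, so that unitary matrices become orthogonal and adjoints become transposes. By \eqref{eq:red}, one run of the network protocol estimates $N'=\min\{p',n/2\}$ columns of the value of a complex chain of width $p'$. Each column has mean squared error at most $(2c_0)^2\le\tau_0^2$. At most $2p'/N'$ runs give all columns. Therefore
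\[
\frac{4p'}{N'}\,\Be(\epsilon)\ge\frac1{60}\,p'^2\Big(\frac{m}{p'}\Big)^{1-\frac2{k+1}},
\]
which is the claim.
\end{proof}

In the rest of this subsection, $C$ denotes absolute constants.

\subsubsection{Polynomials on matrices}

For a partition $\lambda$, let $\pi_\lambda$ be the Schur functor in orthonormal bases. Let $h_\lambda$ be the product of the hook lengths, and let $D_\lambda=\dim\pi_\lambda(\C^p)$. We use the following classical facts; see \cite{FH} for the underlying theory.
\begin{itemize}[leftmargin=2.6em]
\item[(R1)] The map $\pi_\lambda$ is homogeneous of degree $|\lambda|$ and respects products and adjoints, also of rectangular matrices. It is irreducible on the unitary group. Also $\|\pi_\lambda(A)\|=\prod_i\sigma_i(A)^{\lambda_i}$, with singular values in decreasing order.
\item[(R2)] The polynomials on $\C^{p\times p}$ form the direct sum of the spaces $\mathcal P_\lambda=\{X\mapsto\tr(M\pi_\lambda(X))\}$, over $\lambda$ with at most $p$ rows. These spaces are orthogonal in $L^2(U(p))$, and the element given by $M$ has norm $\|M\|_F/\sqrt{D_\lambda}$. Multiples of elements of $\mathcal P_\lambda$ lie in $\bigoplus_{\nu\supseteq\lambda}\mathcal P_\nu$ (Pieri's rule).
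\item[(R3)] $\exp(\tr A)=\sum_\lambda\tr\pi_\lambda(A)/h_\lambda$.
\item[(R4)] For a standard complex Gaussian matrix $G$, the entries of $\pi_\lambda(G)$ are orthogonal and have second moment $h_\lambda$. (By Wick's formula and Schur--Weyl duality, this moment is $\sum_\sigma|\langle u,\sigma u\rangle|^2$ for a unit vector $u$ of the Specht module. Schur orthogonality and the hook formula give $h_\lambda$.)
\end{itemize}

Let $\mathcal B$ be the set of partitions that fit in a $p\times p$ box. For $\lambda\in\mathcal B$ we have $|\lambda|\le p^2$ and $h_\lambda\le(2p)^{|\lambda|}$. The space $\mathcal P=\bigoplus_{\lambda\in\mathcal B}\mathcal P_\lambda$ consists of polynomials of degree at most $p^2$ in $p^2$ variables. Hence
\[
|\mathcal B|\le\sum_{\lambda\in\mathcal B}D_\lambda^2=\dim\mathcal P\le4^{p^2}.
\]

For a formal power series $f(X)$, let $|f|_*$ be the $L^2(U(p))$ norm of its component in $\mathcal P$. By (R2), the discarded components form an ideal. Since $\mathcal P$ is translation invariant on $U(p)$, its elements satisfy $\|f\|_\infty\le\sqrt{\dim\mathcal P}\,\|f\|_2$. It follows that
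\begin{equation}\label{eq:prod}
|fg|_*\le2^{p^2}|f|_*|g|_* .
\end{equation}

\begin{lemma}\label{lem:level}
Suppose that after $c$ bits of communication on a complex Haar chain in dimension $m=dp$ with $N=p$, one player outputs a number $\chi$ with $|\chi|\le1$. Put $\ell=2+c/p^2$. Then for $\lambda\in\mathcal B$,
\[
\big\|\E[\chi\,\pi_\lambda(S)]\big\|\le2^{p^2}(15\ell/d)^{(k+1)|\lambda|/2}.
\]
\end{lemma}
\begin{proof}
Fix the randomness of the protocol. Realize $U^*$ as the first $p$ rows of a Haar unitary $O_0$, and $W$ as the first $p$ columns of a Haar unitary $O_k$. By (R1), it suffices to bound $\E[\chi\,x^*\pi_\lambda(O_0)\cdots\pi_\lambda(O_k)y]$ for unit vectors $x,y$.

Realize $O_t$ as the polar factor of an $m\times m$ Gaussian matrix $G_t=O_t|G_t|$. The two factors are independent, and $\E\pi_\lambda(|G_t|)=\nu I$ by Schur's lemma. The AM--GM inequality, Jensen's inequality and (F3) give
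\[
\nu\ge\E(\det|G_t|)^{|\lambda|/m}\ge(m/e^2)^{|\lambda|/2}.
\]
So the quantity to be bounded equals $\nu^{-(k+1)}\E[\chi\,x^*\pi_\lambda(G_0)\cdots\pi_\lambda(G_k)y]$.

Write the last product as a coordinatewise pairing $X\cdot Y$. Here $X$ is the tensor product of Alice's factors and $Y$ that of Bob's, with $x$ and $y$ absorbed into the end factors. Suppose that Alice has $a$ factors. By (R4) and (F1), each unit linear functional of $X$ has $L^\ell$ norm at most $(2p\ell)^{a|\lambda|/2}$. The same holds for $Y$, with $k+1-a$ in place of $a$.

On a rectangle $R$, the output $\chi$ depends on one player's input only. H\"older's inequality on each side, followed by Cauchy--Schwarz, gives
\[
|\E[1_R\,\chi\,X\cdot Y]|\le\Pr(R)^{1-1/\ell}(2p\ell)^{(k+1)|\lambda|/2}.
\]
Finally, $\sum_R\Pr(R)^{1-1/\ell}\le2^{c/\ell}\le2^{p^2}$ and $2e^2<15$.
\end{proof}

\subsubsection{A smooth density on contractions}

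For $m\ge p$ and $\Gamma\in\C^{m\times p}$, write $\Delta=I-\Gamma^*\Gamma$. Let $\omega_m$ be the probability density proportional to $\exp(-2p\tr\Delta^{-1})$ on $\{\|\Gamma\|<1\}$, and zero elsewhere. It is smooth and compactly supported.

For a smooth function $\Psi$ on complex matrices, define the formal power series
\[
\mathcal J_T\Psi(X)=\sum_{j\ge0}\frac1{j!}\Big(\sum_{a,b}X_{ab}\frac{\partial}{\partial T_{ab}}\Big)^j\Psi(T).
\]
The derivatives are Wirtinger derivatives, so $\bar T$ is held fixed. By the Leibniz rule, $\mathcal J_T$ is multiplicative. For $\|\Gamma\|<1$ we have $\mathcal J_\Gamma\omega_m(Y)=\omega_m(\Gamma)\,a_\Delta(\Gamma^*Y)$, where
\[
a_\Delta(A)=\exp\big(-2p\tr[(\Delta-A)^{-1}-\Delta^{-1}]\big)=:\sum_\lambda\tr\big(M_\lambda(\Delta)\pi_\lambda(A)\big).
\]

\begin{lemma}\label{lem:window}
If $\Gamma\sim\omega_m$, $d=m/p\ge1$ and $\lambda\in\mathcal B$, then $\E\|M_\lambda(\Delta)\|_F/\sqrt{D_\lambda}\le e^{7p^2}(2d)^{|\lambda|}$.
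\end{lemma}
\begin{proof}
Let $A=A'\Delta^2/2$ with $\|A'\|\le1$. Then
\[
\tr[(\Delta-A)^{-1}-\Delta^{-1}]=\tr[(I-A'\Delta/2)^{-1}A'/2],
\]
which has modulus at most $p$. So $A'\mapsto a_\Delta(A'\Delta^2/2)$ is holomorphic near the closed unit ball, and bounded on that ball by $e^{2p^2}$. Its $\lambda$-component is given by the matrix $\pi_\lambda(\Delta^2/2)M_\lambda$. Put $t=d^{-1/2}$. By (R2), (R1), $\lambda_i\le p$ and $x\le e^x$,
\[
\frac{\|M_\lambda\|_F}{\sqrt{D_\lambda}}\le e^{2p^2}\|\pi_\lambda(2\Delta^{-2})\|\le e^{2p^2}(2d)^{|\lambda|}\exp(2pt\tr\Delta^{-1}).
\]

Let $Z=\exp(-2p\tr\Delta^{-1})$, and let $\E_0$ refer to the uniform law on $\{\|\Gamma\|<1\}$. The $\omega_m$-mean of the last exponential is $\E_0Z^{1-t}/\E_0Z\le(\E_0Z)^{-t}$. Restricting to $\|\Gamma\|^2\le1-t/2$ gives
\[
\E_0Z\ge(1-t/2)^{mp}e^{-4p^2/t}\ge e^{-5p^2/t}.
\]
So that mean is at most $e^{5p^2}$.
\end{proof}

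\subsubsection{Proof of Theorem \ref{thm:direct}}

Suppose that $c$ is below the stated bound, and apply Lemma \ref{lem:sym}. For large $d_0$ we have $\ell=2+c/p^2\le d^{1-2/(k+1)}/30$. The bound in Lemma \ref{lem:level} is then at most
\begin{equation}\label{eq:small}
2^{p^2}(2d)^{-|\lambda|}.
\end{equation}

\emph{Step 1: shifting the value.} Take $U,O_1,\dots,O_{k-1}$ from a Haar chain in dimension $m$, and put $V^*=U^*O_1\cdots O_{k-1}$. Independently, draw $\Gamma\sim\omega_m$ and $T\sim\omega_p$. Run the protocol on the chain
\[
\frac1{\sqrt2}\begin{pmatrix}U\\ I\\0\end{pmatrix},\qquad O_t\oplus I\oplus I,\qquad
\frac1{\sqrt2}\begin{pmatrix}\Gamma\\ T\\(2I-\Gamma^*\Gamma-T^*T)^{1/2}\end{pmatrix}.
\]
Its value is $(T+V^*\Gamma)/2$. Since $\E\|V^*\Gamma\|_F^2\le p/d$,
\begin{equation}\label{eq:acc}
\E\|2\hat S-T\|_F^2\le(8\tau_0^2+2/d)\,p .
\end{equation}

Fix $\xi\in\C^{p\times p}$. Let $F(Y)$ be the mean of $\exp(2i\operatorname{Re}\tr\xi^*\hat S)$ on chains of value $Y/2$, and put $F(Y)=0$ if $\|Y\|>2$. Define
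\[
G(T)=\E F(T+V^*\Gamma),\qquad\Psi=\omega_pG,\qquad
I(\xi)=\int\Psi(T)\,e^{-i\operatorname{Re}\tr\xi^*T}\,dT .
\]
Then $I(\xi)=\E\exp(i\operatorname{Re}\tr\xi^*(2\hat S-T))$. In particular $|I(\xi)|\le1$.

\emph{Step 2: derivatives of $\Psi$.} A change of variables gives
\[
G(T+X)=\E_V\int F(T+V^*\Gamma)\,\omega_m(\Gamma-VX)\,d\Gamma .
\]
So $G$ is smooth, and the $\lambda$-component of $\mathcal J_TG$ is given by the matrix
\[
(-1)^{|\lambda|}\,\E\big[F(T+V^*\Gamma)\,M_\lambda(\Delta)\,\pi_\lambda(\Gamma^*V)\big].
\]
Write $\Gamma=WB$ with $B=(\Gamma^*\Gamma)^{1/2}$. The isometry $W$ is uniform and independent of $B$, so $S=V^*W$ is the value of a Haar chain. Also $\Delta=I-B^2$, $\pi_\lambda(\Gamma^*V)=\pi_\lambda(B)\pi_\lambda(S)^*$ and $\|\pi_\lambda(B)\|\le1$.

For fixed $B$ and $\|T\|<1$, the players can build the chain of Step 1 from this Haar chain without communication. Hence $F(T+SB)$ is the mean output of a $c$-bit protocol as in Lemma \ref{lem:level}, and so is its complex conjugate. Condition on $B$, apply \eqref{eq:small}, and then apply Lemma \ref{lem:window}. The powers of $2d$ cancel, so each component with $\lambda\in\mathcal B$ has norm at most $2^{p^2}e^{7p^2}$. Thus $|\mathcal J_TG|_*\le C^{p^2}$ for $\|T\|<1$.

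Lemma \ref{lem:window} with $m=p$ gives $\int|\mathcal J_T\omega_p|_*\,dT\le C^{p^2}$. By \eqref{eq:prod},
\begin{equation}\label{eq:jet}
\int|\mathcal J_T\Psi|_*\,dT\le C^{p^2},\qquad\text{uniformly in }\xi .
\end{equation}

\emph{Step 3: decay at frequencies of high rank.} Integration by parts gives the identity of formal series
\[
\int\mathcal J_T\Psi(X)\,e^{-i\operatorname{Re}\tr\xi^*T}\,dT=I(\xi)\exp\big(\tfrac i2\tr\xi^*X\big).
\]
Let $r=\lceil p/2\rceil$, and take the component of the partition $\lambda\in\mathcal B$ with $r$ rows of length $p$. By (R3), the right side has $\lambda$-component of norm
\[
\frac{|I(\xi)|\;\|\pi_\lambda(\xi)\|_F}{2^{pr}h_\lambda\sqrt{D_\lambda}} .
\]
Let $\xi_r$ consist of the first $r$ columns of $\xi$. By (R1), $\|\pi_\lambda(\xi)\|_F\ge(\sigma_1(\xi)\cdots\sigma_r(\xi))^p\ge\det(\xi_r^*\xi_r)^{p/2}$. Hence \eqref{eq:jet} implies
\begin{equation}\label{eq:decay}
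|I(\xi)|\le C^{p^2}p^{pr}\det(\xi_r^*\xi_r)^{-p/2}.
\end{equation}

\emph{Step 4: a random frequency.} Let $\xi$ have independent complex Gaussian entries of variance $K^2p$, where $K\ge1$. Use $|I|\le|I|^{1/2}$, \eqref{eq:decay} and (F3), noting that every shape $a\ge p-r+1$ exceeds $p/2$. This gives
\[
\E_\xi|I(\xi)|\le C^{p^2}K^{-pr/2}\prod_{a=p-r+1}^p\E(p/\zeta_a)^{p/4}\le\big(C'K^{-1/4}\big)^{p^2}
\]
for an absolute constant $C'$. Fix $K$ with $C'K^{-1/4}<1/e$, and take $\tau_0=1/(2K)$ and $d_0\ge K^2$. By Jensen's inequality and \eqref{eq:acc},
\[
\E_\xi I(\xi)=\E\exp\big(-\tfrac14K^2p\,\|2\hat S-T\|_F^2\big)\ge e^{-p^2}.
\]
The last two displays contradict each other. \qed

\subsection{Proof of the lower bound for the average hypergradient}

Everything in this subsection is real. The first lemma is a weak form of Lata{\l}a's inequality \cite{Lat}.

\begin{lemma}\label{lem:chaos}
Let $g_1,\dots,g_a$ be independent standard Gaussian vectors, and let $\Omega=\bigotimes_t(g_tg_t^\T-I)$. For every matrix $M$ and every $\ell\ge2$,
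\[
\|\langle M,\Omega\rangle\|_\ell\le(8\ell)^a\big(\|M\|+\ell^{-1/2}\|M\|_F\big).
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, we may replace each $I$ by $g_t'g_t'^\T$, where $g_t'$ is an independent copy of $g_t$. We have $gg^\T-g'g'^\T=uw^\T+wu^\T$ for the independent standard Gaussians $u,w=(g\pm g')/\sqrt2$. So the left side is at most $2^a\|P\|_\ell$, where $P=\langle M,\bigotimes_tu_tw_t^\T\rangle$ is multilinear in $r=2a$ independent Gaussian vectors.

Let $N_j$ be the supremum of $|P|$ when its first $j$ arguments range over unit vectors. Then $N_0=|P|$ and $N_r\le\|M\|$. As a function of argument $j+1$, the quantity $N_j$ is $N_{j+1}$-Lipschitz. Its mean in that argument is at most the Frobenius norm of $P$ with the first $j+1$ slots left open. By (F1) and (F2),
\[
\|N_j\|_\ell\le\ell^{(r-j-1)/2}\|M\|_F+2\sqrt\ell\,\|N_{j+1}\|_\ell .
\]
Iterating gives $\|P\|_\ell\le(2\sqrt\ell)^r(\|M\|+\ell^{-1/2}\|M\|_F)$.
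\end{proof}

A bound on each rectangle separately would give the power $k+1$ in the next lemma. The sharp exponent needs the power $k$, which comes from cancellation between rectangles.

\begin{lemma}\label{lem:wick}
Let Alice and Bob have independent inputs, which include $a\ge1$ and $b\ge1$ independent standard Gaussian vect, with $a+b=k+1$. Let $X$ and $Y$ be the tensor products of their respective vectors, identified isometrically with elements of one Euclidean space. If $\Pi$ is the transcript of a deterministic $c$-bit protocol, then
\[
\E\big(\E[\langle X,Y\rangle\mid\Pi]\big)^2\le80\,\big(60(3+c/k)\big)^k .
\]
\end{lemma}
\begin{proof}
Fix a rectangle $R=A\times B$ of positive probability, and put $\ell=2+k^{-1}\ln(1/\Pr R)$. H\"older's inequality gives $\E[|P|\mid A]\le e^k\|P\|_\ell$ for every function $P$ of Alice's input. Define
\[
x=\E[X\mid A],\qquad\Omega_A=\E[\Omega\mid A],\qquad D_A=e^k(8\ell)^a,
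\]
where $\Omega$ is formed from Alice's vectors. By Lemma \ref{lem:chaos},
\begin{equation}\label{eq:omega}
|\langle M,\Omega_A\rangle|\le D_A\big(\|M\|+\ell^{-1/2}\|M\|_F\big)\qquad\text{for all }M.
\end{equation}

Let $X_I$ be the tensor product of a subset $I$ of Alice's vectors. By (F1), $\|\E[X_IX_I^\T\mid A]\|\le e^k(2\ell)^{|I|}$. In particular $\|x\|^2\le D_A$. Now expand $\Omega$ over the subsets $I$. The full set contributes $\E[XX^\T\mid A]\succeq xx^\T$. The other terms have total norm at most $2^ae^k(2\ell)^{a-1}\le D_A/\ell$. So the negative part $N_A\succeq0$ of $\Omega_A-xx^\T$ satisfies $\|N_A\|\le D_A/\ell$. By \eqref{eq:omega},
\[
\|N_A\|_F^2=\langle N_A,xx^\T-\Omega_A\rangle\le2D_A^2/\ell+D_A\ell^{-1/2}\|N_A\|_F,
\]
and therefore $\|N_A\|_F\le2D_A/\sqrt\ell$.

Define $y,\Omega_B,D_B,N_B$ in the same way for Bob. Then $\Omega_A+N_A\succeq xx^\T$ and $\Omega_B+N_B\succeq yy^\T$. Using \eqref{eq:omega} for the two mixed terms,
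\[
\langle x,y\rangle^2\le\langle\Omega_A+N_A,\Omega_B+N_B\rangle
\le\langle\Omega_A,\Omega_B\rangle+(3+3+4)\frac{D_AD_B}{\ell}
\le\langle\Omega_A,\Omega_B\rangle+80(60\ell)^k .
\]

Average this over the rectangles. The first term on the right averages to zero, because the two players' matrices $\Omega$ are independent and centered. By (F4), $\ln(1/\Pr R)$ exceeds $c+t$ with probability at most $e^{-t}$. Its $L^k$ norm is therefore at most $c+k$, and $\E\ell^k\le(3+c/k)^k$.
\end{proof}

\begin{lemma}\label{lem:vector}
Fix $k\ge2$ and $\tau<1$, and let $m/p$ be sufficiently large. Suppose that on every real $k$-chain in dimension $m+p+1$ with $N=1$, a $c$-bit protocol lets one player output $\hat S$ with $\E\|\hat S-S\|^2\le\tau^2$. Then $c=\Omega(p^{1/k}m^{1-1/k})$.
\end{lemma}
\begin{proof}
Project $\hat S$ onto the unit ball, and announce a nearest point of a $\frac{1-\tau}2$-net of the ball. This costs $O(p)$ bits and keeps the error below $1$. After renaming $\tau$, we may assume that $\|\hat S\|\le1$ and that $\hat S$ is determined by the shared randomness and a transcript of $c'=c+O(p)$ bits. By Lemma \ref{lem:sym}, the mean output on chains of value $z$ is $z+\eta(z)$, where $\|\eta\|\le\tau$. Put $\eta=0$ outside the unit ball.

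Let $\theta=(1-\tau)/2$, and let $T$ be a shared uniform point of the ball of radius $1-\theta$ in $\R^p$. Given a Haar chain in dimension $m$ with value $S$, run the protocol on
\[
\begin{pmatrix}\sqrt\theta\,U\\ \sqrt{1-\theta}\,I\\0\end{pmatrix},\qquad O_t\oplus I\oplus1,\qquad
\begin{pmatrix}\sqrt\theta\,W\\ T/\sqrt{1-\theta}\\ \big(1-\theta-\|T\|^2/(1-\theta)\big)^{1/2}\end{pmatrix}.
\]
This chain has value $\theta S+T$. Hence $\E[\hat S\mid S]=\theta S+\bar\eta(\theta S)$, where $\bar\eta(z)=\E_T\,\eta(T+z)$.

The divergence theorem gives $|\operatorname{div}\bar\eta|\le p\tau/(1-\theta)$. The law of $S$ is rotation invariant. By the divergence theorem again, the mean of $\langle\bar\eta(\theta S),S\rangle$ given $\|S\|=r$ is $\theta r^2/p$ times an average of $\operatorname{div}\bar\eta$. (If $\eta$ is not smooth, mollify it and pass to the limit.) Therefore
\begin{equation}\label{eq:corr}
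\E\langle\hat S,S\rangle\ge\theta\Big(1-\frac\tau{1-\theta}\Big)\E\|S\|^2\ge\frac{\theta^2p}m .
\end{equation}
Fix $T$ and the other randomness of the protocol so that \eqref{eq:corr} still holds. By Cauchy--Schwarz, $\E\|\E[S\mid\Pi]\|^2\ge\theta^4p^2/m^2$. So some coordinate $j$ satisfies $\E(\E[S_j\mid\Pi])^2\ge\theta^4p/m^2$.

Realize the $k+1$ Haar objects as polar factors of Gaussian matrices $G_0,\dots,G_k$ of the same sizes. Given its polar factor, an $m\times r$ Gaussian matrix has mean equal to $\E\sigma$ times that factor, where $\sigma$ is a uniformly chosen singular value. We have $\E\sigma^2=m$ and $\E\sigma^4=m(m+r+1)\le3m^2$. H\"older's inequality then gives $\E\sigma\ge\sqrt{m/3}$.

The number $(G_0e_j)^\T G_1\cdots G_k$ is a pairing $\langle X,Y\rangle$ in $(\R^m)^{\otimes k}$ of the kind treated in Lemma \ref{lem:wick}. Consequently
\[
\Big(\frac m3\Big)^{k+1}\frac{\theta^4p}{m^2}\le80\,\big(60(3+c'/k)\big)^k .
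\]
Thus $c+O(p)=\Omega(p^{1/k}m^{1-1/k})$. The term $O(p)$ is negligible when $m/p$ is large.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:mean}]
Use Lemma \ref{lem:embed} with chains of dimension $\lfloor q/k\rfloor$ and $N=1$. Give every agent on the side that holds $W$ the vector $b_i$ with $k$th block $W$, and give the other agents $b_i=0$. By \eqref{eq:red}, $v=\frac14\epsilon_{k-1}S$. Lemma \ref{lem:vector} with $\tau=4\epsilon/\epsilon_{k-1}<1$ proves part (a).

If $n=2$ and $k$ is odd, then Bob holds $W$, so the instance has $J_2=0$ and $b_1=0$. This proves the lower bound in part (b).
\end{proof}

\renewcommand{\refname}{Additional reference}
\end{document}
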